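# Limits of Sparse Identification under System Aliasing: Undecidability and Worst-Case Lower Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*— This note asks how far sparsity can be used to recover the $A$-matrix of a slowly sampled linear system from $\exp(hA)$. Yue, Thunberg and Gonçalves proposed to select the sparsest logarithm under a norm bound, which leaves finitely many primary logarithms to inspect. We first show that the bound cannot be removed. For every sufficiently large fixed $n$, no algorithm distinguishes rational $n\times n$ matrices that have a real logarithm with $O(n)$ nonzero entries from those whose real logarithms all have only $O(n)$ zero entries. Identifiability within one fixed zero pattern is also undecidable, and no computable function bounds the norm of a sparsest alias. These results need repeated eigenvalues of $\exp(hA)$, and multiplicity two suffices. Next, we treat distinct eigenvalues. The norm-bounded problem is then NP-hard to approximate within $n^{1-\varepsilon}$. Under the Exponential Time Hypothesis it requires time $n^{\Omega(n)}$ when the norm bound is $n$, matching exhaustive search. All results are worst-case statements about exact data.

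## I. INTRODUCTION

The nonzero entries of $A$ in a model $\dot x=Ax$ describe a network of direct interactions. If the state is sampled with period $h$, the data reveal at most $\exp(hA)$. At low sampling frequencies, several real matrices with different networks explain these data. They are called system aliases.

Aliasing has long been studied in econometrics [3], [4], where suitable linear restrictions are known to give generic identification [5]. Yue, Thunberg and Gonçalves [1] consider the case where $A$ is only known to be sparse; see also [2]. They minimize the number of nonzero entries over the aliases whose weighted norm is at most a given $\kappa$. They show that finitely many primary logarithms are feasible, so that exhaustive search applies. Three improvements suggest themselves: removing $\kappa$ or computing it from the data, finding an exact test for identifiability, and replacing the search by an efficient method.

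We show that the first two are impossible once $\exp(hA)$ may have double eigenvalues. The reason is that the sparse aliases of a stable system can reproduce the solution set of any system of integer polynomial equations in integer and real unknowns (Theorems 7 and 8). With distinct eigenvalues these questions are decidable (Proposition 12). In that case we rule out the third improvement under standard complexity assumptions, with an essentially optimal approximation gap and a running-time exponent of optimal order (Theorems 13 and 15). The examples are specially constructed and do not conflict with generic identifiability.

Two earlier results are closest. Cubitt, Eisert and Wolf [6] prove that deciding whether a stochastic matrix has a Markov generator is NP-hard. We borrow their idea of treating branches of the logarithm as Boolean variables. Ouaknine, Pouly, Sousa-Pinto and Worrell [7] use the periodicity of the exponential and Hilbert's tenth problem to show that solvability of $\prod_i\exp(t_iA_i)=C$ is undecidable. Here there is a single exponential, and the only constraint is the number of nonzero entries. To our knowledge, no computational lower bound has been published for this problem. Our running-time bound uses vertex grouping as in [8], together with harmonious colorings [9], which appear in lower bounds in [10].

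We rely on the following results.

### A. Diophantine equations

**Theorem 1** (Davis, Putnam, Robinson, Matiyasevich [11]). *There is a polynomial $p\in\mathbb Z[a,z_1,\dots,z_k]$ such that the set*
$$\mathcal H=\{a\in\mathbb N:\ p(a,z)=0\text{ for some }z\in\mathbb Z^k\}$$
*is not computable.*

**Theorem 2** ([13], [14]). *The integer solutions of a rational linear system in $r$ unknowns can be parametrized in polynomial time. If there are any, one closest to a given rational vector in the Euclidean norm can be found in time $r^{O(r)}$ times a polynomial in the input length.*

### B. Hard problems

The Exponential Time Hypothesis (ETH) says that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $2^{c\nu}$ times a polynomial in the input length.

**Theorem 3** ([12], [8, Lemma 1]). *Deciding whether an integer system $Bx=f$ has a solution in $\{0,1\}^\nu$ is NP-complete. Under ETH there is $c>0$ such that 3-colorability of graphs with $\nu$ vertices and maximum degree four cannot be decided in time $2^{c\nu}\nu^{O(1)}$.*

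## II. PROBLEM FORMULATIONS

### A. General notation

Let $\omega=2\pi/h$ be the sampling frequency, and let $\|\cdot\|_0$ count nonzero entries.

**Definition 1.** The set of *aliases* of $A\in\mathbb R^{n\times n}$, including $A$ itself, is
$$\mathscr E(A)=\{\hat A\in\mathbb R^{n\times n}:\ \exp(h\hat A)=\exp(hA)\}.$$

Let $Z$ bring $\exp(hA)$ to Jordan form, and put $\|\hat A\|_Z=\|Z^{-1}\hat AZ\|_F$. The problem posed in [1, (11)] is
$$\text{minimize }\|\hat A\|_0\quad\text{subject to}\quad \hat A\in\mathscr E(A),\ \ \|\hat A\|_Z\le\kappa. \tag{1}$$
For every choice of $Z$, the norm is at least the spectral radius. If $\exp(hA)$ has distinct eigenvalues, then $Z$ diagonalizes every alias, and
$$\|\hat A\|_Z^2=\sum_j|\lambda_j(\hat A)|^2. \tag{2}$$

Unless stated otherwise, the time unit is chosen so that $h=2\pi$ and $\omega=1$. An instance of (1) consists of one rational alias $A$ and a value $\kappa^2\in\mathbb Q\cup\{\infty\}$. Section III-C treats other periods and rational data $\exp(hA)$.

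**Definition 2.** We use three sets of $n\times n$ matrices.

- $\mathscr S_m$ is the space of real matrices whose trailing $(n-m)\times(n-m)$ block is diagonal. Its elements have at most $(2m+1)n$ nonzero entries.
- $\mathscr D_n$ consists of the diagonalizable integer matrices whose eigenvalues are negative integers of multiplicity at most two.
- $\mathscr P_n$ consists of the rational Hurwitz matrices $A$ with eigenvalues in $\mathbb Q(i)$ such that $\exp(2\pi A)$ has distinct eigenvalues.

### B. Systems with explicit aliases

Let
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \mathcal G=\{0\}\cup\big\{G=G^T\in\mathbb R^{2\times2}:\ \det G\in\{1,4,9,\dots\}\big\}.$$
Fix $h>0$ and $\theta\in[0,1/2)$. Let $D$ be real and block diagonal, with $2\times2$ blocks $\alpha_bI+\theta\omega J$ and possibly some scalar blocks $\alpha_b$. Let $\Lambda$ be a real matrix with real eigenvalues. Assume that the $\alpha_b$ and the eigenvalues of $\Lambda$ are all distinct.

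**Definition 3.** A block diagonal matrix $N$, partitioned as $D$, is *admissible* if its scalar blocks vanish and its $2\times2$ blocks satisfy
$$N_b=JG_b,\ G_b\in\mathcal G\quad(\text{if }\theta=0),\qquad N_b=z_bJ,\ z_b\in\mathbb Z\quad(\text{if }\theta>0).$$

For real $U,V$ of compatible sizes, put
$$T=\begin{bmatrix}I&0\\U&I\end{bmatrix}\begin{bmatrix}I&V\\0&I\end{bmatrix},\qquad \hat D=D+\omega N,\qquad Y=V\Lambda-\hat DV.$$
Multiplying out gives
$$A(N):=T\begin{bmatrix}\hat D&0\\0&\Lambda\end{bmatrix}T^{-1}=\begin{bmatrix}\hat D-YU&Y\\U\hat D-UYU-\Lambda U&\Lambda+UY\end{bmatrix}. \tag{3}$$

The next lemma is a special case of the classical description of matrix logarithms [15, Thm. 1.27]. All lemmas are proved in the Appendix.

**Lemma 4.** *The aliases of $A(0)$ are exactly the matrices $A(N)$ with $N$ admissible.*

## III. SYSTEM ALIASING WITHOUT BOUNDED CONSTRAINTS

### A. Equations as sparsity constraints

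**Definition 4.** A *block equation* of size $(q,r)$ has the form
$$\Phi(N):=\omega\sum_{b=1}^rU_bN_bV_b-K=0,$$
where $U_b,K\in\mathbb Q^{q\times2}$ and $V_b\in\mathbb Z^{2\times2}$.

Each of its $q$ rows is an equation between row vectors of length two. Block equations can be stacked, provided that each unknown block keeps the same right factor $V_b$. For $\theta=0$ we write them in the unknowns $G_b$, absorbing $J$ into $U_b$.

The first step makes any violation of a block equation fill almost the whole matrix.

**Lemma 5.** *Suppose that $\theta=0$ and $h>0$, or that $\theta$ is rational and $h=2\pi$. Given a block equation of size $(q,r)$, let*
$$m=2r+4,\qquad d=2m+q+1,\qquad n>2d,\qquad M=n-m.$$
*For any $W\in\mathbb Z^{M\times q}$ one can construct in polynomial time a family (3), with $r$ blocks of size two, whose trailing $M\times M$ block is*
$$\Lambda-\gamma W\Phi(N)W'. \tag{4}$$
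*Here $\Lambda$ is diagonal, $\gamma$ is a positive integer, and $W'$ has columns $(1,j)^T$, $1\le j\le M$. The matrix $A(0)$ belongs to $\mathscr D_n$ if $\theta=0$, and to $\mathscr P_n$ otherwise. Each nonzero row of $W\Phi(N)$ gives at least $M-2$ nonzero entries in the corresponding row of (4).*

*For the Vandermonde matrix $W=(i^{j-1})$,*
$$\begin{aligned}\Phi(N)=0&\ \Longrightarrow\ A(N)\in\mathscr S_m\ \text{ and }\ \|A(N)\|_0\le dn,\\ \Phi(N)\ne0&\ \Longrightarrow\ \|A(N)\|_0\ge n^2-dn>dn.\end{aligned} \tag{5}$$

Block equations are linear. For $\theta=0$, however, the condition $G_b\in\mathcal G$ supplies both multiplication and integrality.

**Lemma 6.** *Let $\omega=1$, and let $\mathcal X\subseteq\mathbb Z^k\times\mathbb R^l$ be the solution set of finitely many polynomial equations with integer coefficients. One can compute a block equation whose solution set in $\mathcal G^r$ is the image of $\mathcal X$ under a polynomial map with rational coefficients. This map has a linear left inverse. For each integer unknown $z_j$, one block equals $z_jI$. The size $(q,r)$ does not depend on the coefficients of those given equations that are linear.*

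**Theorem 7** (universality). *Let $h=2\pi$, and let $\mathcal X$ be as in Lemma 6. One can compute $m$, $d\geq 2m+1$ and, for every $n>2d$, a matrix $A\in\mathscr D_n$ such that:*

1. *$\mathcal X$ is homeomorphic to $\mathscr E(A)\cap\mathscr S_m$, by a polynomial map with rational coefficients;*
2. *every alias outside $\mathscr S_m$ has at least $n^2-dn$ nonzero entries.*

*The alias corresponding to $(z,x)\in\mathcal X$ has spectral radius at least $\max_j|z_j|$.*

*Proof.* Apply Lemma 5, with $\theta=0$ and Vandermonde $W$, to the equation of Lemma 6. Put $A=A(0)$. The map $N\mapsto A(N)$ is affine and injective, so both assertions follow from Lemma 4 and (5). A block $G_b=z_jI$ contributes the eigenvalues $\alpha_b\pm iz_j$. $\square$

### B. Undecidability

**Theorem 8.** *Let $h=2\pi$. There are constants $m,d,n_0$ such that, for each fixed $n\ge n_0$, none of the following tasks has an algorithm.*

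*(a) Given $A\in\mathscr D_n$, distinguish between the case where $A$ has an alias in $\mathscr S_m$, with at most $dn$ nonzero entries, and the case where all its aliases have at least $n^2-dn$ nonzero entries.*

*(b) Given a rational Hurwitz $A\in\mathscr S_m$, decide whether $\mathscr E(A)\cap\mathscr S_m=\{A\}$.*

*(c) Given a rational Hurwitz $A$, decide whether $A$ is the unique sparsest element of $\mathscr E(A)$.*

*This holds for inputs where $\exp(hA)$ is diagonalizable with positive eigenvalues of multiplicity at most two. Moreover, there is no computable $\beta:\mathscr D_n\to\mathbb N$ such that every $A\in\mathscr D_n$ has a sparsest alias of spectral radius at most $\beta(A)$.*

*Proof.* Take $p$ and $\mathcal H$ from Theorem 1. For parameters $a\in\mathbb N$ and $\eta\in\{0,1\}$, consider the system
$$t=a,\quad \eta u=\eta,\quad u(u-1)=0,\quad (1-u)z_j=0\ \ (1\le j\le k),\quad u\,p(t,z)=0 \tag{6}$$
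in integer unknowns $t,u,z$. The parameters occur only in the two linear equations. Hence $q,r,m,d$ do not depend on them. Let $A_{a,\eta}$ be the matrix given by Theorem 7.

(a) For $\eta=1$, system (6) is solvable exactly when $a\in\mathcal H$. Thus $A_{a,1}$ falls in the first case if $a\in\mathcal H$, and in the second otherwise.

(b) For $\eta=0$, system (6) always has the solution $(t,u,z)=(a,0,0)$. It has another one exactly when $a\in\mathcal H$. The trivial solution gives a computable rational alias $A^*\in\mathscr S_m$ of $A_{a,0}$. This alias is Hurwitz, and $\mathscr E(A^*)=\mathscr E(A_{a,0})$. Therefore $\mathscr E(A^*)\cap\mathscr S_m=\{A^*\}$ exactly when $a\notin\mathcal H$.

(c) Keep $\eta=0$, and append to the block equation the row that expresses $u=1$, as in the proof of Lemma 6. Put $\mu=2m+2$. Apply Lemma 5 with
$$W=\begin{bmatrix}W_0&0\\0&\mathbf 1\end{bmatrix},$$
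where $W_0$ is the $(M-\mu)\times q$ Vandermonde matrix and $\mathbf 1$ is a column of $\mu$ ones. By (4), the aliases are of three kinds.

- Those from solutions of (6) with $u=1$ have at most $(2m+1)n$ nonzero entries.
- The rational alias $A^*$ from the trivial solution has between $\mu(M-2)$ and $(2m+1+\mu)n$ nonzero entries.
- All others have at least $(M-\mu-q+1)(M-2)$ nonzero entries.

For large $n$ these ranges are disjoint and increasing. Hence $A^*$ is the unique sparsest alias exactly when $a\notin\mathcal H$.

Finally, suppose that $\beta$ exists. If $a\in\mathcal H$, every sparsest alias of $A_{a,1}$ comes from a solution of (6). By Theorem 7, $p(a,z)=0$ then has a solution with $\max_j|z_j|\le\beta(A_{a,1})$. A finite search would decide $\mathcal H$, a contradiction. $\square$

*Remark* 1. No computable rule can choose a finite $\kappa$ in (1) that always retains a sparsest alias. The bound must come from prior knowledge. By (b), the sampling condition of [1, Thm. 4] cannot be extended to an effective necessary and sufficient test for the absence of aliasing, even with full-state measurement and a known zero pattern.

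### C. Arbitrary sampling periods and rational data

For general $h$, the constants in a block equation are rational multiples of $1/\omega$, whereas Lemma 6 needs rational constants. The next lemma produces the identity matrix from such multiples.

**Lemma 9.** *For every $h>0$ there is a block equation in six unknown blocks that is solvable in $\mathcal G^6$ and has the following property. One block $E$, whose right factor is $I$, equals $I$ in every solution.*

**Proposition 10.** *Part (a) and the last assertion of Theorem 8 hold, with other constants, for every fixed $h>0$. In particular, for each sufficiently large fixed $n$, no algorithm distinguishes between the following cases for a given $P\in\mathbb Q^{n\times n}$:*

- *$P$ has a real logarithm with at most $dn$ nonzero entries;*
- *every real logarithm of $P$ has at least $n^2-dn$ nonzero entries.*

*One may assume that $P$ is diagonalizable with eigenvalues in $(0,1)$ of multiplicity at most two.*

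*Proof.* Write the equation that Lemma 6 gives for (6), with $\eta=1$, as $\sum_bU_bG_bV_b=K$. Replace it by the homogeneous equation
$$\sum_bU_bG_bV_b-KE=0,$$
and append the equation of Lemma 9. The result is a block equation for the period $h$, with the same solutions in the original blocks. Now apply Lemma 5 and argue as in Theorem 8. The eigenvalues $\alpha_b\pm i\omega z_j$ bound $|z_j|$ up to a fixed factor.

For the second statement take $h=\ln2$. For $A\in\mathscr D_n$, the matrix $P=\exp(hA)=2^A$ is rational and computable from $A$. Its real logarithms are the matrices $h\hat A$ with $\hat A\in\mathscr E(A)$. $\square$

## IV. LOWER BOUNDS UNDER BOUNDED CONSTRAINTS

We return to $h=2\pi$ and ask what a given finite $\kappa$ achieves. The finiteness results of [1] are proved for primary logarithms. Nonprimary logarithms are known to come in continua [15]. Sparsity does not remove these continua or restrict their shape.

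**Corollary 11.** *For every compact real algebraic set $\mathcal X$ defined over $\mathbb Q$, there are $n$, $d<n/2$, $A\in\mathscr D_n$ and $\kappa<\infty$ such that*
$$\{\hat A\in\mathscr E(A):\ \|\hat A\|_0\le dn,\ \|\hat A\|_Z\le\kappa\}$$
*is homeomorphic to $\mathcal X$.*

*Proof.* Use Theorem 7, fix $Z$, and let $\kappa$ bound the norm on the compact image of $\mathcal X$. $\square$

From now on $\exp(hA)$ has distinct eigenvalues, so that all its logarithms are primary. We first give upper bounds. They show that multiplicity two in Theorem 8 is the least possible.

**Proposition 12.** *For rational $A$ such that $\exp(2\pi A)$ has distinct eigenvalues, a sparsest alias is computable, and the questions in Theorem 8 are decidable. For $A\in\mathscr P_n$, problem (1) can be solved, for any $\kappa$, in time $n^{O(n)}$ times a polynomial in the input length.*

*Proof.* Let $\lambda_1,\dots,\lambda_r$, with $r\le n/2$, be the eigenvalues of $A$ in the upper half-plane, and let $\Pi_b$ be their spectral projections. The aliases are
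$$A+\sum_{b=1}^r z_b\,i(\Pi_b-\overline\Pi_b),\qquad z\in\mathbb Z^r.$$
The vanishing of a given set of entries is a linear system in $z$ with algebraic coefficients. Expanding in a $\mathbb Q$-basis of their number field makes the system rational. By Theorem 2 we can compute its integer solutions for every set of entries. This proves the first assertion.

For $A\in\mathscr P_n$ the coefficients are already rational and computable in polynomial time. By (2), the squared norm is a constant plus $2\sum_b(\operatorname{Im}\lambda_b+z_b)^2$. For each set of at most $r$ entries, use Theorem 2 to find an alias of least norm that vanishes on the set, if one exists. Return the sparsest feasible alias found. There are $n^{O(n)}$ sets.

The equations given by the zeros of an optimal alias are equivalent to at most $r$ of them. For that subset, the procedure finds an alias with all these zeros and no larger norm. The output is therefore optimal. $\square$

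### A. Approximation

A Hurwitz matrix has at least $n$ nonzero entries. Hence any feasible point of (1) is within a factor $n$ of the optimum. This is essentially the best polynomial-time guarantee unless $\mathrm P=\mathrm{NP}$, even if the sparse alias lies only slightly beyond the Nyquist limit $\pi/h$.

**Theorem 13.** *Fix a rational $\varepsilon\in(0,1)$. Given $A\in\mathscr P_n$ and a rational $\kappa^2\ge\|A\|_Z^2$, it is NP-hard to distinguish between the following cases:*

1. *some alias has fewer than $n^{1+\varepsilon}/2$ nonzero entries, has norm exactly $\kappa$, and has all its eigenvalues in the strip $|\operatorname{Im}\lambda|\le(1+\varepsilon)\pi/h$;*
2. *every alias of norm at most $\kappa$ has more than $n^2/2$ nonzero entries.*

*In particular, approximating (1) within a factor $n^{1-\varepsilon}$ is NP-hard.*

*Proof.* Let $Bx=f$ be an instance from Theorem 3, and put $\theta=(1-\varepsilon)/2$. Use $2\nu$ blocks with branch indices $z_j,z_j'$. The second row of $zJ$ is $(z,0)$, so
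$$Bz=-f,\qquad z_j+z_j'=-1\quad(1\le j\le\nu) \tag{7}$$
is a block equation with all right factors equal to $I$. Apply Lemma 5 with Vandermonde $W$ and $n=(2d+1)^{\lceil1/\varepsilon\rceil}$, which is polynomial in the input length. Then $dn<n^{1+\varepsilon}/2$ and $n^2-dn>n^2/2$.

Let $c_0$ be the sum of the squared real parts of the eigenvalues of $A=A(0)$. Set
$$\kappa^2=c_0+2\nu\big(\theta^2+(1-\theta)^2\big)\ \ge\ \|A\|_Z^2.$$
If (7) holds, then (2) gives
$$\|A(N)\|_Z^2=c_0+2\sum_j\big((\theta+z_j)^2+(\theta-1-z_j)^2\big)=\kappa^2+4\sum_jz_j(z_j+1).$$
Thus a solution of (7) is feasible exactly when $-z\in\{0,1\}^\nu$. In that case its norm is $\kappa$, and its eigenvalues satisfy $|\operatorname{Im}\lambda|\le1-\theta=(1+\varepsilon)\pi/h$. By (5), case 1 holds if $Bx=f$ has a Boolean solution, and case 2 holds otherwise. $\square$

*Remark* 2. The equivalence classes of [1] are the level sets of $\|\cdot\|_Z$ [1, Lemma 10]. Theorem 13 therefore applies even when the class to be searched is specified exactly, as in [1, Prop. 14].

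### B. Optimality of exhaustive search

For $A\in\mathscr P_n$ and $\kappa=n$, formula (2) leaves at most $2n+1$ values for each branch index. Exhaustive search thus inspects at most $(2n+1)^{n/2}$ aliases. To match this bound, we store $\Theta(\log n)$ bits in each index and test the constraints in separate parts of the matrix. The layout comes from a version of the coloring bound of [9].

**Lemma 14.** *A graph with $r$ vertices and maximum degree $\Delta$ can be properly colored, in polynomial time, with $(\Delta^2+1)(\lceil\sqrt r\rceil+1)$ colors so that distinct edges receive distinct unordered pairs of colors.*

**Theorem 15.** *Under ETH there is $c>0$ such that no algorithm solves (1), for all $n$ and $A\in\mathscr P_n$ with $\kappa=n$, in time $n^{cn}$ times a polynomial in the input length. The same holds for $\kappa=\infty$.*

*Proof.* We reduce from 3-coloring a graph with $\nu$ vertices and maximum degree four. We may assume that the graph is connected and that $\nu$ is large.

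*Step 1: grouping.* Put $g=\lfloor\frac14\log_3\nu\rfloor$ and $R=3^g\le\nu^{1/4}$. Partition the vertices into $r=\lceil\nu/g\rceil$ groups of size at most $g$. A number in $\{0,\dots,R-1\}$ encodes a coloring of a group by its ternary digits, with unused digits ignored.

Call two groups adjacent if an edge joins them. The graph of groups has maximum degree at most $4g$ and no isolated vertex. Let $e$ be its number of edges. Let $\rho$ be its coloring from Lemma 14, which uses $L=O(g^2\sqrt r)$ colors.

*Step 2: a test matrix.* Put $B=R+1$. For $z\in\mathbb Z^r$, define $F(z)$ as an $L\times L$ array of $R\times R$ tiles. For each ordered pair $(a,b)$ of adjacent groups, tile $(\rho(a),\rho(b))$ has entries
$$z_a-s+B(z_b-t)+\tfrac12\chi_{ab}(s,t),\qquad 0\le s,t<R.$$
Here $\chi_{ab}(s,t)=0$ if $s$ on group $a$ and $t$ on group $b$ properly color their union, and $\chi_{ab}(s,t)=1$ otherwise. These $2e$ tiles are distinct by Lemma 14. All other tiles are zero.

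Each of the $2e$ tiles has at most one zero, because the numbers $s+Bt$ are distinct and a zero requires $\chi_{ab}(s,t)=0$. If $z$ encodes a proper 3-coloring, each has exactly one.

Conversely, suppose that the tiles of $(a,b)$ and $(b,a)$ have zeros at $(s,t)$ and $(t',s')$. The first zero gives $z_b=t-j$ and $z_a=s+Bj$ for an integer $j$. The second then gives
$$(B^2-1)j=t'-t+B(s'-s).$$
The right-hand side has modulus at most $(R-1)(B+1)<B^2-1$. Hence $j=0$, and $(z_a,z_b)=(s,t)$ properly colors the two groups. Every edge of the original graph lies in the union of two adjacent groups. It follows that
$$\min_{z\in\mathbb Z^r}\|F(z)\|_0\ge2e(R^2-1), \tag{8}$$
with equality exactly when the graph is 3-colorable.

*Step 3: realization.* Let $x_b\in\{0,1\}^{LR}$ indicate the $R$ indices belonging to the color $\rho(b)$. Let $y_b$ indicate the indices belonging to the colors of the neighbors of $b$. These vectors have disjoint supports, and
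$$F(z)=F(0)+\sum_bz_b\,(x_by_b^T+By_bx_b^T).$$
Let $U_*$ have block columns $[\,x_b\ \ y_b\,]$, and let $V_*$ have block rows $[\,-Bx_b\ \ y_b\,]^T$. For $N=\operatorname{diag}(z_bJ)$ we obtain
$$F(z)=F(0)-U_*NV_*.$$

Put $n=2r+2LR$ and $\theta=1/4$. Let $D=\operatorname{diag}(\alpha_bI+\theta J)$, and let $\Lambda_1,\Lambda_2$ be diagonal of size $LR$. Choose the $\alpha_b$ and the diagonal entries of $\Lambda_1,\Lambda_2$ to be distinct numbers of the form $-j/(n+1)$, $1\le j\le n$. In (3) take
$$U=\begin{bmatrix}U_*\\0\end{bmatrix},\qquad V=\begin{bmatrix}0&V_*\end{bmatrix},\qquad \Lambda=\begin{bmatrix}\Lambda_1&F(0)-U_*(V_*\Lambda_2-DV_*)\\0&\Lambda_2\end{bmatrix}.$$
Then $YU=0$ and $A(0)\in\mathscr P_n$. By Lemma 4, the aliases of $A(0)$ are
$$A(N)=\begin{bmatrix}\hat D&0&V_*\Lambda_2-\hat DV_*\\U_*\hat D-\Lambda_1U_*&\Lambda_1&F(z)\\0&0&\Lambda_2\end{bmatrix},\qquad z\in\mathbb Z^r.$$

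Outside the block $F(z)$, the zero pattern does not depend on $z$. Indeed, let $\lambda$ be zero or a diagonal entry of $\Lambda_1$ or $\Lambda_2$. All four entries of
$$(\alpha_b-\lambda)I+(\theta+z_b)J$$
are nonzero. With $\lambda=0$ these matrices are the blocks of $\hat D$. The blocks in positions $(2,1)$ and $(1,3)$ consist, up to sign, of their products with fixed vectors of length two. Each such vector has at most one nonzero entry, since $x_b$ and $y_b$ have disjoint supports. Consequently
$$\|A(N)\|_0=\|A(0)\|_0-\|F(0)\|_0+\|F(z)\|_0. \tag{9}$$

*Step 4: size.* Since $LR=O(g^2\nu^{3/4})=o(r)$, we have $n=(2+o(1))r$ and $n\log n=O(\nu)$. The construction takes polynomial time. If $z\in\{0,\dots,R-1\}^r$, then (2) gives
$$\|A(N)\|_Z^2\le n+2rR^2\le n^2$$
for large $\nu$. Thus every coloring is feasible for $\kappa=n$.

By (8) and (9), the optimal value of (1) decides 3-colorability, both for $\kappa=n$ and for $\kappa=\infty$. Since $n^{cn}=2^{O(c\nu)}$, a sufficiently small $c$ contradicts Theorem 3. $\square$

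## V. CONCLUSIONS

This note establishes worst-case limits for the selection of a sparsest system alias. With double eigenvalues and no norm bound, the problem is undecidable in a fixed dimension, as is identifiability within a fixed zero pattern. With distinct eigenvalues it is decidable. On the class $\mathscr P_n$, the bounded problem is NP-hard to approximate within $n^{1-\varepsilon}$, and under ETH its complexity is $n^{\Theta(n)}$ up to a polynomial in the input length. Efficient guarantees thus need assumptions beyond sparsity and a norm bound.

We have not optimized the dimension in Theorem 8. Its sparse examples have a bounded number of highly connected states, and the case of networks of bounded degree is not settled here.

## APPENDIX
### Proof of Lemmas

*A. Proof of Lemma 4*

Choose a real basis in which $A(0)$ is the direct sum of $D$ and a diagonal matrix. The diagonal blocks of $\exp(hA(0))$ have pairwise disjoint spectra, because their eigenvalues have different moduli. An alias commutes with its own exponential, so it is block diagonal in this basis. Its scalar blocks are determined, since the real exponential is injective.

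For $\theta=0$, a block $\alpha_bI+\omega N_b$ has the required exponential exactly when $\exp(2\pi N_b)=I$. This means that $N_b$ is diagonalizable with eigenvalues in $i\mathbb Z$. As $N_b$ is real, this is equivalent to $N_b=0$, or $\operatorname{tr}N_b=0$ and $\det N_b\in\{1,4,9,\dots\}$. Now $\operatorname{tr}(JG)=0$ exactly when $G$ is symmetric, and $\det(JG)=\det G$. The condition is therefore $N_b\in J\mathcal G$.

For $\theta>0$, the block commutes with $\cos(2\pi\theta)I+\sin(2\pi\theta)J$, and hence with $J$. It thus equals $\alpha I+\beta J$. Its exponential is the required one exactly when $\alpha=\alpha_b$ and $\beta\in\omega(\theta+\mathbb Z)$. $\square$

*B. Proof of Lemma 5*

Let $U_0=[U_1\ \cdots\ U_r]$, and let $V_0$ have block rows $V_1,\dots,V_r$. Put
$$D_0=\operatorname{diag}_{b\le r}(-bI+\theta\omega J),\qquad D'=-\operatorname{diag}(r+1,r+2),$$
$$D=\operatorname{diag}(D_0,D',D'-2I),\qquad \Lambda=-\operatorname{diag}(r+5,\dots,r+4+M).$$
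Define
$$X=\tfrac12(K+U_0D_0V_0-U_0V_0D'),$$
$$\tilde U=\begin{bmatrix}U_0&-U_0V_0-X&X\end{bmatrix},\qquad \tilde V=\begin{bmatrix}V_0\\I\\I\end{bmatrix}.$$
Then $\tilde U\tilde V=0$ and $\tilde UD\tilde V=U_0D_0V_0-U_0V_0D'-2X=-K$. Hence $\tilde U\hat D\tilde V=\Phi(N)$.

Take $U=\gamma W\tilde U$ and $V=\tilde VW'$, where $\gamma$ clears the denominators of $\tilde U$. Since $UV=0$,
$$\Lambda+UY=\Lambda-U\hat DV=\Lambda-\gamma W\Phi(N)W'.$$
Both $T$ and $T^{-1}$ are integer matrices, which gives the claims about $A(0)$.

A nonzero row $(v_1,v_2)$ of $W\Phi(N)$ produces the entries $v_1+jv_2$, of which at most one vanishes. Discarding the diagonal position leaves at least $M-2$ nonzero entries.

Let $W$ be Vandermonde. If $\Phi(N)=0$, then (4) is diagonal. Otherwise, some column of $W\Phi(N)$ lists values of a nonzero polynomial of degree less than $q$ at distinct points. At most $q-1$ rows then vanish, and
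$$\|A(N)\|_0\ge(M-q+1)(M-2)\ge n^2-(2m+q+1)n.\qquad\square$$

*C. Proof of Lemma 6*

Introduce real unknowns for intermediate results, using $2xy=(x+y)^2-x^2-y^2$ for products. This reduces the system to linear equations, equations $t'=t^2$, and conditions $t\in\mathbb Z$. The given linear equations are kept unchanged. For each unknown $t$, also introduce $\bar t$ with $t+\bar t=0$. All new unknowns are polynomial functions of the original ones.

For each unknown take two blocks $G,G'\in\mathcal G$, and impose
$$G'=GS+K_0,\qquad S=\begin{bmatrix}1&2\\0&1\end{bmatrix},\qquad K_0=\begin{bmatrix}0&-1\\1&4\end{bmatrix}. \tag{10}$$
Written as $G'S^{-1}-G=K_0S^{-1}$, this is a block equation in which $G$ has right factor $I$. The block $G'$ will occur nowhere else. We have
$$G=\begin{bmatrix}\alpha&t\\t&\beta\end{bmatrix}\quad\Longrightarrow\quad G'=\begin{bmatrix}\alpha&2\alpha+t-1\\t+1&2t+\beta+4\end{bmatrix}.$$
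Symmetry of $G'$ forces $\alpha=1$, and then $\det G'=\det G+3$. Both blocks are nonzero, so their determinants are positive squares. The only such squares differing by 3 are 1 and 4. Thus the solutions of (10) are exactly
$$G=\Gamma(t):=\begin{bmatrix}1&t\\t&1+t^2\end{bmatrix},\qquad G'=\Gamma(t)S+K_0,\qquad t\in\mathbb R.$$
We identify this parameter $t$ with the unknown.

The first row of $\Gamma(t)$, minus $(1,0)$, is $(0,t)$. Each linear equation, including $t+\bar t=0$, is therefore one row of a block equation. With $e_2=(0,1)^T$, we also have
$$\tfrac12e_2^T\big(\Gamma(t)+\Gamma(\bar t)\big)-(0,1)=(0,t^2),\qquad \tfrac12e_2^T\big(\Gamma(t)-\Gamma(\bar t)\big)=(t,0).$$
The first identity expresses $t'=t^2$ by one row. To express $t\in\mathbb Z$, take a new block and require its rows to be $(t,0)$ and $(0,t)$. This block is $tI$, which belongs to $\mathcal G$ exactly when $t\in\mathbb Z$.

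In these additional rows all right factors equal $I$, so they can be stacked with (10). Every block is a rational polynomial function of the original unknowns, and every original unknown is an entry of a block. $\square$

*D. Proof of Lemma 9*

Choose $c\in\mathbb Q$ with $\tau=c/\omega\in(3,4)$. Let $S$ be as in (10), and put
$$R_1=\begin{bmatrix}0&-1\\1&1\end{bmatrix},\qquad R_2=\begin{bmatrix}1&1\\-1&0\end{bmatrix}.$$
For $E,E_1,E_2,H,H_1,H_2\in\mathcal G$, impose
$$E_1=\begin{bmatrix}1&0\\0&4\end{bmatrix}E,\qquad E_2=\begin{bmatrix}1&1\\1&2\end{bmatrix}E,$$
$$H_1S^{-1}=H+R_1S^{-1}E,\qquad H_2S^{-T}=H+R_2S^{-T}(\tau I-2E).$$
Each block has a single right factor, and the only constant term is a rational matrix divided by $\omega$. This is therefore a block equation.

Symmetry of $E_1$ makes $E$ diagonal, and symmetry of $E_2$ then makes it scalar. Hence $E=zI$ with $z\in\mathbb Z$. Put $y=\tau-2z$ and $H=\begin{bmatrix}\alpha&x\\x&\beta\end{bmatrix}$. The last two equations give
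$$H_1=\begin{bmatrix}\alpha&2\alpha+x-z\\x+z&2x+\beta+z\end{bmatrix},\qquad H_2=\begin{bmatrix}\alpha+2x+y&x+y\\x+2\beta-y&\beta\end{bmatrix}.$$
These are symmetric exactly when $\alpha=z$ and $\beta=y$. In that case
$$\det H_1=\det H_2=\det H=z(\tau-2z)-x^2.$$

Since $z$ and $y$ cannot both vanish, $H\ne0$ and $\det H\ge1$. It follows that $0<z<\tau/2<2$, so $z=1$. Conversely, $z=1$ and $x=\sqrt{\tau-3}$ give a solution, with $\det E_1=4$ and the other five determinants equal to 1. $\square$
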